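# How Many Plug-in Classifiers Does a Complex Metric Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many cost-sensitive (plug-in) classifiers must be mixed to solve an $n$-class learning problem whose objective and constraints are arbitrary functions of the confusion matrix. The known general bound is quadratic in $n$. We show that if the class-probability vector gives no mass to affine subspaces of dimension less than $q$, then the worst-case number is exactly $\lceil n/q\rceil$, and equal mixing weights always suffice. Thus $n$ classifiers are enough when the class probabilities have no atoms, and a fair coin between two is enough when they have a density. For metrics built from precision, recall and coverage, $\lceil 3/q\rceil$ classifiers suffice for any number of classes and protected groups. The main tool is a barycenter theorem for polytopes and submodular functions, which contains both Dobbins' barycenter theorem and Edmonds' matroid covering theorem.

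## 1. Introduction

Classifiers are often judged by nonlinear functions of their confusion matrix, such as the G-mean or the $F_1$-measure, and may also have to meet precision, coverage or fairness constraints. Narasimhan et al. (2022) treat these problems as optimization over the convex set $\mathcal C$ of achievable confusion matrices. Their algorithms call a cost-sensitive learner repeatedly, and most return a mixture of the resulting plug-in classifiers. They also show that a mixture of $n^2+1$ cost-sensitive classifiers is enough to be Bayes optimal.

This count comes from Carathéodory's theorem and uses only the dimension of $\mathcal C$. Its order is correct for discrete data. For continuous data one expects a smaller count, because decision boundaries can be moved continuously. Continuity comes in degrees, however: the class probabilities may fill the simplex, or each instance may be confusable among only a few classes. This leads to the following question:

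> *How does the number of plug-in classifiers needed for Bayes optimality depend on the dimension of the distribution of class probabilities?*

We show that it is the number of classes divided by that dimension, rounded up. The idea is that a point of $\mathcal C$ is hard to realize by a plug-in classifier only when some *pair* of labels is tied on a large subspace. We therefore spread the ties over the components of the mixture, for all pairs at once. This resembles covering a graph by forests, and the theorem that accomplishes it contains the classical result on such coverings.

### 1.1 Further Related Work

Wang et al. (2019, Section 3.2) state that two deterministic weighted classifiers suffice when the class probabilities have a density. Yang et al. (2020, Section 3) give a fairness version with group-dependent mixing weights, and Narasimhan et al. (2022, Section 3.2) explain the statement through strict convexity of $\mathcal C$. The argument writes a point of $\mathcal C$ as a mixture of two boundary points. For $n\ge3$, however, $\mathcal C$ is never strictly convex, and a boundary point need not come from a plug-in classifier (Example 3). The argument thus yields two classifiers whose behavior on ties is unrestricted. The case $q=n-1$ of our theorem gives two fully specified deterministic rules, with weights $1/2$. We know of no earlier result for smaller $q$.

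For a linear objective with $K$ linear constraints, Cotter et al. (2019) prune a mixture to $K+1$ components. Our bounds do not depend on $K$. For atomless features, Dvoretzky et al. (1951) remove randomization altogether, but the classifier they obtain is an arbitrary measurable function.

Our plug-in classifiers correspond to hierarchical power diagrams. For absolutely continuous measures and prescribed cell masses, Bourne et al. (2026) and Whitmeyer (2026) identify these diagrams with the extreme points of the analogous convex body. The question here is how many extreme points are needed to represent the other points.

The closest geometric result is due to Dobbins (2015): every point of an $mk$-dimensional polytope is the average of $m$ points in its $k$-faces. See also Blagojević et al. (2014) and Dobbins and Frick (2018). Used in our argument, this theorem would give $\lceil n(n-1)/q\rceil$ classifiers. We borrow its configuration space and its reduction to prime $m$. Our chain-map argument is in the tradition of Dold (1983) and Hanke et al. (2009). A different topological approach to matroid theorems is due to Aharoni and Berger (2006).

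### 1.2 Contributions

- We show that every achievable confusion matrix is attained by a uniform mixture of $\lceil n/q\rceil$ plug-in classifiers. For every $n$ and $q$ this number is optimal, even with arbitrary weights (Section 3).
- We prove a submodular barycenter theorem for general polytopes (Section 4).
- We show that any classifier can be pruned to this size from unlabeled data while preserving consistency (Section 5).
- We extend the bound to fairness constraints, and reduce it to $\lceil3/q\rceil$ for the common metrics (Section 6).

Proofs are collected in Appendix A.

## 2. Preliminaries and Examples

**Notations.** Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $\Delta_n\subset\mathbb R^n$ for the probability simplex, $e_j$ for its vertices, and $\|\cdot\|_1$ for the entrywise norm. For a polytope $P$, $\operatorname{lin}P$ is the linear span of $P-P$. Faces are nonempty unless stated otherwise, and $P$ is a face of itself.

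Let $(X,Y)$ be distributed on $\mathcal X\times[n]$, and let $\eta_i(x)=\mathbf P(Y=i\mid X=x)$. A randomized classifier is a map $h:\mathcal X\to\Delta_n$, where label $j$ is identified with $e_j$. Its confusion matrix is
$$C[h]=\mathbf E\big[\eta(X)h(X)^\top\big],$$
and $\mathcal C$ is the set of all such matrices. The learning problem is
$$\min_h\ \psi(C[h])\quad\text{s.t.}\quad \phi_k(C[h])\le0\ \text{ for all } k\in[K].\tag{OP}$$

### 2.1 Plug-in Classifiers

Every classifier is optimal for the zero loss matrix. Counting cost-sensitive classifiers is therefore meaningful only once tie-breaking is specified.

**Definition 1 (Plug-in classifier).** Given matrices $L^1,\dots,L^t\in\mathbb R^{n\times n}$, define the cost of label $j$ at $z\in\Delta_n$ by
$$\operatorname{cost}_j(z)=\big((z^\top L^1)_j,\dots,(z^\top L^t)_j,\,-j\big).$$
The *plug-in rule* $g$ maps $z$ to the label of lexicographically smallest cost. It is *simple* if $t=1$. The corresponding *plug-in classifier* is $x\mapsto g(\eta(x))$, which we also denote by $g$.

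Simple rules are those returned by the plug-in oracle of Narasimhan et al. (2022). General rules are their pointwise limits: take $L^1+\epsilon L^2+\dots+\epsilon^{t-1}L^t$ with $\epsilon\downarrow0$. The confusion matrix of a plug-in classifier is the unique result of minimizing finitely many linear functions over $\mathcal C$ in succession. It is therefore an extreme point of $\mathcal C$.

### 2.2 Diffuse Class Probabilities

**Definition 2 ($q$-diffuse).** Let $1\le q\le n-1$ be an integer. A random vector in $\Delta_n$ is *$q$-diffuse* if every linear subspace of $\mathbb R^n$ of dimension at most $q$ has probability zero. Equivalently, every affine subspace of dimension less than $q$ has probability zero.

**Example 1 (The two ends).** A vector is $1$-diffuse exactly when it has no atoms. A vector with a density on $\Delta_n$ is $(n-1)$-diffuse.

**Example 2 (Limited confusion).** Suppose each instance is compatible with only $q+1$ classes, and $\eta(X)$ has a density on each corresponding face of $\Delta_n$. Then $\eta(X)$ is $q$-diffuse.

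**Example 3 (Flat faces).** Let $n\ge3$, and let $h$ ignore $x$ and choose between labels 1 and 2 with a fair coin. The third column of $C[h]$ is zero, so $C[h]$ is on the relative boundary of $\mathcal C$. It is also the midpoint of the confusion matrices of two constant classifiers. Hence, for every distribution, $\mathcal C$ has boundary points that no plug-in classifier attains.

## 3. Bayes Optimal Classifiers

Some assumption on $\eta(X)$ is needed to improve on Carathéodory's theorem. If $\eta(X)$ takes finitely many values that span $\mathbb R^n$, then $\mathcal C$ is a polytope of dimension $n(n-1)$. A generic point of it requires $n(n-1)+1$ vertices.

**Theorem 3 (Upper bound).** *Let $\eta(X)$ be $q$-diffuse, and let $m\ge n/q$ be an integer. For every randomized classifier $h$ there are plug-in classifiers $g_1,\dots,g_m$ such that*
$$C[h]=\frac1m\sum_{s=1}^mC[g_s].$$
*In particular, whenever (OP) has a solution, it has one that is a uniform mixture of $\lceil n/q\rceil$ plug-in classifiers.*

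The theorem makes no assumption on $\psi$ or the $\phi_k$. The next result shows that its count cannot be reduced by tuning the weights, even for a smooth convex metric without constraints.

**Theorem 4 (Lower bound).** *For all $1\le q<n$ there are a distribution with $q$-diffuse $\eta(X)$ and a matrix $C^*\in\mathcal C$ with the following property. Over all mixtures of fewer than $\lceil n/q\rceil$ plug-in classifiers, with arbitrary weights, the metric $\psi(C)=\|C-C^*\|_2^2$ is bounded away from zero.*

See Appendices A.1 and A.2 for the proofs. In the lower bound, $C^*$ predicts several labels with probabilities $\epsilon,\epsilon^2,\dots$, and each new scale forces one more component. Table 1 summarizes the counts.

| Assumption on $\eta(X)$ | Worst-case number of plug-in classifiers |
|---|---|
| Finitely many values | $n(n-1)+1$ |
| No atoms | $n$ |
| $q$-diffuse | $\lceil n/q\rceil$ |
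| $q$-diffuse with $q\ge n/2$, e.g. a density | $2$ |

*Table 1: Size of a Bayes optimal mixture. Equal weights suffice in the last three rows.*

## 4. Barycenters of Sparse Faces

On a finite sample, the achievable confusion matrices form a polytope. We will write each of its points as an average of points on faces with few ties. The result that allows this holds for all polytopes.

**Definition 5 (Sparse polytope).** Let $f$ be an integer-valued function on the linear subspaces of $\mathbb R^d$, with $f(\{0\})=0$. It is *submodular* if $f(U+V)+f(U\cap V)\le f(U)+f(V)$ for all $U,V$. A polytope $F$ is *$f$-sparse* if $\dim V\le f(V)$ for every subspace $V\subseteq\operatorname{lin}F$.

**Theorem 6 (Submodular barycenter theorem).** *Let $f$ be submodular, let $m\ge1$ be an integer, and let $P$ be an $mf$-sparse polytope. Then every point of $P$ is the average of $m$ points, each lying in an $f$-sparse face of $P$.*

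**Example 4 (Skeleta).** Taking $f(V)=k$ for all $V\ne\{0\}$ gives the theorem of Dobbins (2015).

**Example 5 (Matroid covering).** Consider a matroid on $E$ with $|A|\le m\operatorname{rank}(A)$ for all $A\subseteq E$. Let $f(V)$ be the rank of the set of coordinates that do not vanish on $V$. The cube $[0,1]^E$ is $mf$-sparse, and the free coordinates of an $f$-sparse face form an independent set. Apply Theorem 6 to the point with all coordinates $1/(2m)$. Every coordinate must be free in one of the $m$ faces, so $E$ is a union of $m$ independent sets. This is the theorem of Edmonds (1965).

**Example 6 (Matrices).** For a space $V$ of $n\times n$ matrices, let $r(V)$ be the dimension of the span of all rows of its members. The row span of $U+V$ is the sum of the two row spans, and that of $U\cap V$ lies in their intersection. So $r$ is submodular. Since $\dim V\le n\,r(V)$, every polytope of $n\times n$ matrices is $nr$-sparse. We will use Theorem 6 with $f=qr$.

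The topological part of the proof is the following lemma, which we use again in Section 6.

**Lemma 7 (Removing a defect).** *Let $P$ be a polytope and $p$ a prime. Suppose every face $F$ is assigned an integer $\rho(F)\ge0$ and a subspace $V(F)\subseteq\operatorname{lin}F$ such that:*

1. *if $F'\subseteq F$ then $\rho(F')\le\rho(F)$, and equality implies $V(F')=V(F)$;*
2. *$p\,\rho(F)\le(p-1)\dim V(F)$.*

*Then every point of $P$ is the average of $p$ points lying in faces with $\rho=0$.*

See Appendices A.3 and A.4 for the proofs.

## 5. Pruning a Randomized Classifier

Let $h$ be any classifier, for instance a long mixture returned by an algorithm of Narasimhan et al. (2022), and let $\hat\eta$ be a class-probability model. Given unlabeled points $x_1,\dots,x_N$, drawn i.i.d. and independently of $h$ and $\hat\eta$, put
$$\widehat C[h]=\frac1N\sum_{\ell=1}^N\hat\eta(x_\ell)h(x_\ell)^\top .$$

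> **Algorithm 1: Pruning to a uniform mixture**
>
> 1. **Input:** $h$, $\hat\eta$, $x_1,\dots,x_N$, $m$.
> 2. Choose simple plug-in rules $g_1,\dots,g_m$ minimizing $\big\|\widehat C[h]-\frac1m\sum_s\widehat C[g_s\circ\hat\eta]\big\|_1$.
> 3. **Output:** $\bar g=\frac1m\sum_s g_s\circ\hat\eta$.

**Theorem 8 (Error of pruning).** *Let $\hat\eta(X)$ be $q$-diffuse and $m\ge n/q$. With probability at least $1-\delta$,*
$$\|C[\bar g]-C[h]\|_1\le2\,\mathbf E\|\hat\eta(X)-\eta(X)\|_1+\frac{qn^2}N+O\left(\sqrt{\frac{n^2\log(nN)+\log(1/\delta)}N}\right).$$

See Appendix A.5 for the proof. For Lipschitz metrics and constraints, pruning therefore preserves consistency whenever $\mathbf E\|\hat\eta-\eta\|_1\to0$. Here diffuseness is required only of the model on which the rules act, and the true $\eta$ is arbitrary. Step 2 is a search over finitely many labelings of the sample. We do not claim that it can be done in polynomial time.

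## 6. Extension to Fairness Metrics and Succinct Representations

### 6.1 Group-based Fairness Metrics

Suppose each instance belongs to one of finitely many observed groups $A(x)$, and the problem involves the matrices $C^a[h]=\mathbf E[\eta(X)h(X)^\top\mathbf 1(A(X)=a)]$. As usual in this setting, a plug-in classifier may use different loss matrices in different groups.

**Corollary 9 (Protected groups).** *If $\eta(X)$ is $q$-diffuse, then for every $h$ a uniform mixture of $\lceil n/q\rceil$ plug-in classifiers matches all the matrices $C^a[h]$ simultaneously.*

*Proof.* Conditioning on a group of positive probability preserves $q$-diffuseness. Apply Theorem 3 in each such group, and let the $s$-th classifier use the $s$-th rule of each group. This is valid because the weights are the same in all groups. ∎

### 6.2 Succinct Confusion Matrix Representations

Many problems depend only on a linear summary $\varphi(C)$. For $S\subseteq[n]$, let $E_S$ be the space of matrices that have zero row sums and vanish outside the columns in $S$. We say that $\varphi$ has *width at most $w$* if $\dim\varphi(E_S)\le w(|S|-1)$ for every nonempty $S$.

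**Theorem 10 (Linear summaries).** *Let $\eta(X)$ be $q$-diffuse and let $\varphi$ have width at most $w$. Let $m\ge w/q$ be a prime or $1$. For every $h$, some uniform mixture $\bar g$ of $m$ plug-in classifiers satisfies $\varphi(C[\bar g])=\varphi(C[h])$.*

**Corollary 11 (Precision, recall and coverage).** *If $\eta(X)$ is $q$-diffuse, the diagonal and column sums of any $C[h]$ are matched by a uniform mixture of $\lceil3/q\rceil$ plug-in classifiers. No smaller uniform mixture suffices in general.*

See Appendix A.6 for the proofs. The corollary covers the G-mean, H-mean, Q-mean, min-max and micro and macro $F_1$ metrics, under precision, coverage and quantification constraints. Applied in each group, it also covers demographic parity and equal opportunity. In particular, if $n\ge4$ and $\eta(X)$ has a density, a single deterministic plug-in classifier suffices for each of these problems.

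## 7. Conclusions

We have shown that the worst-case size of a Bayes optimal mixture of plug-in classifiers is exactly $\lceil n/q\rceil$. The weights can be fixed in advance, and the size does not grow with the number of constraints or groups.

Two questions remain. First, our proof for $m\ge2$ is topological, and we do not know whether the mixture can be found in polynomial time. Second, Theorem 6 extends matroid covering, and it would be interesting to know whether the union theorem for different matroids has a similar geometric form.

## Appendix A. Proofs

The logical order for the upper bound is Lemma 7, Theorem 6, Theorem 8, Theorem 3.

### A.1 Proof of Theorem 3 (Upper Bound)

**Lemma 12.** *Every sequence of simple plug-in rules has a subsequence that converges pointwise to a plug-in rule.*

*Proof.* Let $L_1,L_2,\dots$ be the loss matrices. We claim that there are a subsequence and a list $L^1,\dots,L^t$ such that, for every linear functional $\lambda$, the sign of $\lambda(L_N)$ eventually equals the sign of the first nonzero term of $\lambda(L^1),\dots,\lambda(L^t)$. If there is no such term, the sign is eventually zero.

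Use induction on the dimension of a subspace $U$ containing all the $L_N$. If $L_N=0$ infinitely often, take the list $(0)$. Otherwise pass to a subsequence with $L_N/\|L_N\|_2\to L^1$. This settles every $\lambda$ with $\lambda(L^1)\ne0$. Any other $\lambda$ takes the same value at $L_N$ as at its orthogonal projection onto $U\cap(L^1)^\perp$. Applying the induction hypothesis to these projections proves the claim.

The lemma follows by taking $\lambda(L)=(z^\top L)_j-(z^\top L)_k$ for each $z,j,k$. ∎

*Proof of Theorem 3.* Apply Theorem 8 with $\hat\eta=\eta$, $\delta=1/2$ and $N\to\infty$. We obtain simple rules $g_{N,s}$ with $\frac1m\sum_sC[g_{N,s}]\to C[h]$. By Lemma 12, along a subsequence each $g_{N,s}$ converges pointwise to a plug-in rule $g_s$. Dominated convergence gives $C[g_{N,s}]\to C[g_s]$. ∎

### A.2 Proof of Theorem 4 (Lower Bound)

Let $U\subset\Delta_n$ be a finite set partitioned into *clusters*. A *rainbow simplex* is the convex hull of $q+1$ points from distinct clusters. We assume that there are at least $q+1$ clusters and that any such $q+1$ points are linearly independent. Let $B_U$ be the number of rainbow simplices, and let $\nu_U$ be the equal mixture of the uniform distributions on them. Then $\nu_U$ is $q$-diffuse.

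We first show that a rarely used label stays close to the hull of $q$ clusters.

**Lemma 13.** *Let $g$ be a plug-in rule, let $a\ne b$ be labels, and let $0<\theta<1$. Suppose $\nu_U(g\ne b)<\theta^q/B_U$. Then there is a set $I$ of at most $q$ clusters with the following property. If a convex combination $z=\sum_{v\in U}x_vv$ has $g(z)=a$, then $x_v<\theta$ for every $v$ outside the clusters in $I$.*

*Proof.* Let $u=\operatorname{cost}_b-\operatorname{cost}_a$, an affine map, and let $\succ$ denote lexicographic order. Then $g(z)=a$ implies $u(z)\succ0$, which in turn implies $g(z)\ne b$. Let $v_0$ maximize $u$ over $U$.

Call $v$ *active* if $x_v\ge\theta$ in some convex combination $z$ with $g(z)=a$. For such $v$ and $z$,
$$u(v_0)\succeq u\big(\theta v+(1-\theta)v_0\big)\succeq u(z)\succ0 .$$
Suppose that $q$ clusters other than that of $v_0$ contain active points. One active point from each, together with $v_0$, spans a rainbow simplex. By convexity, $u\succ0$ on the copy of this simplex scaled by $\theta$ about $v_0$. That copy has measure at least $\theta^q/B_U$, a contradiction. So we may let $I$ consist of the cluster of $v_0$ and all clusters with active points. ∎

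*Proof of Theorem 4.* **Construction.** Put $M=\lceil n/q\rceil$, so that $2\le M\le n$. Let $\theta=1/(2n^3)$ and $v_{ij}=(1-\theta)e_i+\theta e_j$ for $i\ne j$. We define clustered sets $U_1,\dots,U_{M-1}$, with a linear functional $\xi_i$ for each cluster $i$.

- For $k\le M-2$, the set $U_k$ has the $n-1$ singleton clusters $\{v_{ki}\}$, $i\ne k$, and $\xi_i(z)=z_i/\theta$.
- The set $U_{M-1}$ has the $n$ clusters $\{v_{ij}:j\ne i\}$, $i\in[n]$, and $\xi_i(z)=z_i$.

Since $(M-1)q<n$, each $U_k$ has more than $kq$ clusters. Points from distinct clusters are linearly independent, directly in the first case and by diagonal dominance in the second. Write $\nu_k=\nu_{U_k}$ and $Q_k=\operatorname{conv}U_k$. On $U_k$ the $\xi_i$ are nonnegative and sum to one, and $\xi_i\le\theta$ outside cluster $i$. By symmetry, $\int\xi_i\,d\nu_k\ge1/n$.

For $k\le M-2$, the set $Q_k$ is the face of $Q_{M-1}$ on which $z_k$ takes its maximum $1-\theta$. These faces are pairwise disjoint and $\nu_{M-1}$-null.

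Let $\mu=\sum_k\nu_k$, let $X\sim\mu/(M-1)$, and let $\eta(x)=x$. Fix $0<\epsilon<\theta^{q+1}/(2\max_kB_{U_k})$. The $\nu_k$ are mutually singular, so there is a classifier $h$ that, $\nu_k$-almost everywhere, predicts $k$ with probability $\epsilon^k$ and $n$ otherwise. Set $C^*=C[h]$.

**Where labels can be used.** Suppose $C^*=\sum_{s=1}^m\alpha_sC[g_s]$ for plug-in classifiers $g_s$, with positive weights summing to one and $m<M$. Comparing column $k\le M-1$ gives
$$\sum_s\alpha_s\int_{\{g_s=k\}}z\,d\mu=\epsilon^k\int z\,d\nu_k,\qquad\text{and so}\qquad\sum_s\alpha_s\,\mu(g_s=k)=\epsilon^k.\tag{1}$$
For $k\le M-2$, apply to (1) the functional $(1-\theta)\sum_iz_i-z_k$. On $Q_{M-1}$ it is nonnegative and vanishes exactly on $Q_k$. Hence, up to $\mu$-null sets, each $g_s$ uses label $k$ only on $Q_k$. This holds trivially for $k=M-1$. Columns $M,\dots,n-1$ of $C^*$ are zero. Therefore $\nu_k$-almost everywhere only the labels $k$, $M-1$ and $n$ are used.

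**Counting weights.** We show by induction that, for $0\le k\le M-1$, at least $k+1$ weights are at least $\theta\epsilon^k$. The case $k=M-1$ contradicts $m<M$. The case $k=0$ holds because the largest weight is at least $1/n$.

Suppose the claim holds for $k-1$ and fails for $k$. Then exactly $k$ indices, which we call *heavy*, have $\alpha_s\ge\theta\epsilon^{k-1}$, and all others have $\alpha_s<\theta\epsilon^k$. For heavy $s$, (1) gives
$$\nu_k(g_s\ne n)\le\frac{\epsilon^k+\epsilon^{M-1}}{\alpha_s}\le\frac{2\epsilon}\theta<\frac{\theta^q}{B_{U_k}}.$$
Lemma 13, with $a=k$ and $b=n$, gives a set $I_s$ of at most $q$ clusters of $U_k$. There are more than $kq$ clusters, so some cluster $i$ lies in no $I_s$. It has at most $n-1$ points. Hence for heavy $s$ we have $\xi_i\le(n-1)\theta+\theta=n\theta$ on $Q_k\cap\{g_s=k\}$.

Now apply $\xi_i$ to (1). The heavy indices contribute at most $n\theta\epsilon^k$ in total. There are fewer than $n$ other indices, and each contributes at most $n\theta\epsilon^k$ because $\mu$ has total mass less than $n$. Thus
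$$\epsilon^k/n\le(n+n^2)\theta\epsilon^k<\epsilon^k/n,$$
a contradiction. So no mixture of fewer than $M$ plug-in classifiers attains $C^*$.

**The gap.** By Section 2.1 and Lemma 12, the confusion matrices of plug-in classifiers form the closure of those of simple ones, which is a compact set. The mixtures of $M-1$ of them form a compact set as well, and $C^*$ has positive distance from it. ∎

### A.3 Proof of Theorem 6 (Submodular Barycenter Theorem)

The case $m=1$ is trivial. Suppose next that $m=p$ is prime. The excess $\operatorname{ex}(V)=\dim V-f(V)$ is supermodular, because dimension is modular. For a face $F$, put
$$\rho(F)=\max_{V\subseteq\operatorname{lin}F}\operatorname{ex}(V).$$
The maximum exists because $f$ is integer-valued and is nonnegative on subspaces of $\operatorname{lin}P$. We have $\rho(F)\ge0$, with equality exactly when $F$ is $f$-sparse.

If $U$ and $V$ are maximizers, then
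$$\operatorname{ex}(U\cap V)\ge\operatorname{ex}(U)+\operatorname{ex}(V)-\operatorname{ex}(U+V)\ge\rho(F).$$
So there is a maximizer $V(F)$ contained in all the others. We check the two conditions of Lemma 7.

If $F'\subseteq F$, then clearly $\rho(F')\le\rho(F)$. In case of equality, $V(F')$ is a maximizer for $F$, so $V(F)\subseteq V(F')\subseteq\operatorname{lin}F'$. Then $V(F)$ is a maximizer for $F'$, and hence $V(F)=V(F')$.

Since $P$ is $pf$-sparse, we also have
$$p\rho(F)=p\dim V(F)-pf(V(F))\le(p-1)\dim V(F).$$
Lemma 7 now gives the prime case.

For $m=pm'$, apply the prime case to the function $m'f$. This writes the given point as the average of $p$ points in $m'f$-sparse faces. By induction on $m$, each of these is the average of $m'$ points in $f$-sparse faces. ∎

### A.4 Proof of Lemma 7 (Removing a Defect)

Let $G=\mathbb Z/p$. We work with complexes of $\mathbb F_p[G]$-modules that equal $\mathbb F_p$ in degree $-1$ and vanish below it. All chain maps are equivariant and equal the identity in degree $-1$. Let $R$ be a free resolution of $\mathbb F_p$, augmented in this way. We use three standard facts (Brown, 1982, Chapters I–III):

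- (a) There is a chain map from $R$ to any exact complex.
- (b) Every chain map $R\to R$ is equivariantly homotopic to the identity.
- (c) The homology $H_j(G;\mathbb F_p)$ of $\mathbb F_p\otimes_{\mathbb F_p[G]}R_{\ge0}$ is nonzero for every $j\ge0$.

By (b) and (c), no chain map $R\to R$ vanishes in all large degrees. Assuming that the lemma fails, we will construct one that does.

**Levels and types.** Fix $c\in P$ and let
$$T=\Big\{(a_1,\dots,a_p)\in P^p:\ \sum_sa_s=pc\Big\}.$$
This is a nonempty polytope on which $G$ acts by cyclic shifts. For a face $\sigma$ of $T$, let $F_1\times\dots\times F_p$ be the smallest face of $P^p$ containing it. A relative interior point of $\sigma$ is relatively interior to this product. Therefore $\sigma=T\cap\prod_sF_s$ and
$$\operatorname{lin}\sigma=\Big\{(v_s)\in\prod_s\operatorname{lin}F_s:\ \sum_sv_s=0\Big\}.\tag{2}$$
Define the *level* of $\sigma$ as $\ell(\sigma)=\sum_s\rho(F_s)$, and its *type* as $(V(F_1),\dots,V(F_p))$. They have two properties.

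- **(P1)** If $\sigma'\subseteq\sigma$, then $\ell(\sigma')\le\ell(\sigma)$, and equality implies that the types agree. This follows from condition 1.
- **(P2)** If $\sigma$ has constant type $(V,\dots,V)$, then $\ell(\sigma)\le(p-1)\dim V\le\dim\sigma$. This follows from condition 2 and (2).

We must find a face of level zero. Suppose instead that every face has level at least one.

Since $p$ is prime, $G$ acts freely on the non-constant types. Choose one type from each orbit, and call the faces of the chosen types *principal*. Every face of non-constant type is then the shift of a unique principal face by a unique element of $G$.

**A chain map.** Let $\mathcal T$ be the augmented cellular chain complex of $T$ over $\mathbb F_p$, generated by the oriented faces and the empty face. It is exact because $T$ is convex. Since $R$ is an exact complex of vector spaces, it has an $\mathbb F_p$-linear map $\kappa$ of degree one with $\partial\kappa+\kappa\partial=\mathrm{id}$ and $\kappa^2=0$. This map need not be equivariant.

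Define $\Phi:\mathcal T\to R$ by induction on degree, starting from the identity in degree $-1$:
$$\Phi(\sigma)=\begin{cases}0&\text{if $\sigma$ has constant type},\\ \kappa\,\Phi(\partial\sigma)&\text{if $\sigma$ is principal},\end{cases}$$
and extend equivariantly to the remaining faces. We prove by induction on $\dim\sigma$ that
$$\text{(i)}\quad\partial\Phi(\sigma)=\Phi(\partial\sigma),\qquad\qquad\text{(ii)}\quad\Phi(\sigma)=0\ \text{ if }\dim\sigma\ge\ell(\sigma).$$
By equivariance, it suffices to treat faces that are principal or have constant type.

First consider any $\sigma$ with $\dim\sigma\ge\ell(\sigma)$. Then $\dim\sigma\ge1$, so its facets are nonempty. A facet $\sigma'$ of smaller level satisfies $\dim\sigma'\ge\ell(\sigma')$, and so $\Phi(\sigma')=0$ by induction. By (P1), *only facets of the same type as $\sigma$ contribute to $\Phi(\partial\sigma)$.*

Let $\sigma$ have constant type. Then (ii) holds by definition. By (P2) the preceding observation applies, and $\Phi$ vanishes on the facets of the same type. Thus $\Phi(\partial\sigma)=0$, which is (i).

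Let $\sigma$ be principal. By induction $\Phi(\partial\sigma)$ is a cycle, so $\partial\kappa\Phi(\partial\sigma)=\Phi(\partial\sigma)$, which is (i). If $\dim\sigma\ge\ell(\sigma)$, then only principal facets contribute to $\Phi(\partial\sigma)$. Hence $\Phi(\partial\sigma)$ lies in the image of $\kappa$, and $\kappa^2=0$ gives (ii).

**The contradiction.** We have shown that $\Phi$ is a chain map. By (a) there is a chain map $\Psi:R\to\mathcal T$. The composite $\Phi\Psi:R\to R$ vanishes in every degree above $\dim T$, which is impossible. ∎

### A.5 Proof of Theorem 8 (Error of Pruning)

Put $z_\ell=\hat\eta(x_\ell)$. By $q$-diffuseness, almost surely any $q+1$ of these vectors are linearly independent. The matrix $\widehat C[h]$ belongs to the polytope
$$P=\Big\{\frac1N\sum_\ell z_\ell y_\ell^\top:\ y_1,\dots,y_N\in\Delta_n\Big\}.$$
For a face $F$ and labels $j\ne k$, define the *tie space*
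$$W_{jk}(F)=\operatorname{lin}F\cap\{z(e_j-e_k)^\top:z\in\mathbb R^n\}.$$
Call $F$ *thin* if all its tie spaces have dimension at most $q$.

**Lemma 14.** *If $a$ lies in a thin face $F$ of $P$, then some simple rule $g$ satisfies $\|a-\widehat C[g\circ\hat\eta]\|_1\le qn^2/N$.*

*Proof.* Choose $L$ such that $F$ is the set of minimizers of $\langle L,\cdot\rangle$ over $P$, and let $g$ be its simple rule. Let $J_\ell=\operatorname{argmin}_j(z_\ell^\top L)_j$. Then $F$ consists of the matrices $\frac1N\sum_\ell z_\ell y_\ell^\top$ in which each $y_\ell$ is supported on $J_\ell$.

If $J_\ell$ contains distinct labels $j$ and $k$, then $z_\ell(e_j-e_k)^\top\in W_{jk}(F)$. By thinness and linear independence, this happens for at most $q$ indices $\ell$ per pair. So at most $q\binom n2$ of the sets $J_\ell$ have more than one element. Each contributes at most $2/N$ to the error, and the other indices contribute nothing. ∎

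*Proof of Theorem 8.* Since $mq\ge n$, Example 6 shows that $P$ is $mqr$-sparse. By Theorem 6, $\widehat C[h]$ is the average of $m$ points in $qr$-sparse faces. These faces are thin, because $r(W_{jk}(F))\le1$. Lemma 14 and the choice in step 2 give
$$\|\widehat C[\bar g]-\widehat C[h]\|_1\le qn^2/N.\tag{3}$$

Let $\widetilde C[g]=\mathbf E[\hat\eta(X)g(X)^\top]$, and let $\mathcal G$ consist of $h$ and all simple rules composed with $\hat\eta$. The norm $\|\widehat C[g]-\widetilde C[g]\|_1$ is the largest deviation between the empirical and true means of the functions
$$x\mapsto\hat\eta(x)^\top S\,g(x)\in[-1,1],\qquad S\in\{-1,1\}^{n\times n}.$$
On any $N$ points, a simple rule is determined by the signs of $N\binom n2$ linear forms in $L\in\mathbb R^{n^2}$. These have at most $(2N\binom n2+1)^{n^2}\le(n^2N)^{n^2}$ sign patterns. As $S$ and $g\in\mathcal G$ vary, the functions above therefore have $\exp(O(n^2\log(nN)))$ distinct restrictions to the sample. Massart's lemma and the Rademacher bound (Shalev-Shwartz and Ben-David, 2014, Chapter 26) give, with probability at least $1-\delta$,
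$$\sup_{g\in\mathcal G}\|\widehat C[g]-\widetilde C[g]\|_1=O\left(\sqrt{\frac{n^2\log(nN)+\log(1/\delta)}N}\right).\tag{4}$$
By convexity the same bound holds for $\bar g$. Finally, every classifier $g$ satisfies $\|\widetilde C[g]-C[g]\|_1\le\mathbf E\|\hat\eta(X)-\eta(X)\|_1$. Apply this and (4) to both $h$ and $\bar g$, and combine with (3). ∎

### A.6 Proofs of Theorem 10 and Corollary 11 (Linear Summaries)

*Proof of Theorem 10.* Use the notation of Appendix A.5 with $\hat\eta=\eta$. Let $c$ be a vertex of the polytope $\{a\in P:\varphi(a)=\varphi(\widehat C[h])\}$, and let $P'$ be the face of $P$ that has $c$ in its relative interior. Then $\varphi$ is injective on $\operatorname{lin}P'$, since otherwise $c$ would not be a vertex. We show that $c$ is the average of $m$ points in thin faces.

If $m=1$, then $\dim W_{jk}(P')\le\dim\varphi(E_{\{j,k\}})\le w\le q$, so $P'$ is itself thin.

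Let $m=p$ be prime. For a face $F$ of $P'$, let $\Gamma(F)$ be the graph on $[n]$ whose edges are the pairs $jk$ with $\dim W_{jk}(F)>q$. Put
$$V(F)=\sum_{jk\in\Gamma(F)}W_{jk}(F),\qquad\rho(F)=\dim V(F)-q\,r(V(F)).$$

Let $F'\subseteq F$, so that $V(F')\subseteq V(F)$, and put $t=r(V(F))-r(V(F'))$. Choose $t$ edges of $\Gamma(F)$ whose vectors $e_j-e_k$ are independent modulo the row span of $V(F')$. Looking at one row at a time shows that their tie spaces are independent modulo $V(F')$. Hence
$$\dim V(F)-\dim V(F')\ge(q+1)t,\qquad\text{so}\qquad\rho(F)-\rho(F')\ge t\ge0 .$$
If $\rho(F)=\rho(F')$, then $t=0$, the two dimensions agree, and $V(F)=V(F')$. This is condition 1 of Lemma 7. Taking $F'$ to be a vertex gives $\rho(F)\ge r(V(F))\ge0$. In particular, $\rho(F)=0$ implies that $\Gamma(F)$ has no edges, so that $F$ is thin.

Let $S$ range over the connected components of $\Gamma(F)$. Then $V(F)\subseteq\sum_SE_S$ and $r(V(F))=\sum_S(|S|-1)$. By injectivity of $\varphi$,
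$$\dim V(F)\le\sum_S\dim\varphi(E_S)\le w\,r(V(F))\le pq\,r(V(F)).$$
This is equivalent to condition 2. Lemma 7, applied to $P'$, gives the required $m$ points.

In both cases, Lemma 14 and (4) yield uniform mixtures $\bar g_N$ of $m$ simple rules with $\varphi(C[\bar g_N])\to\varphi(C[h])$. We pass to the limit as in Appendix A.1. ∎

*Proof of Corollary 11.* Let $\varphi$ list the diagonal entries and the column sums. On $E_S$ only $|S|$ of each can be nonzero, and the column sums add to zero. So for $|S|\ge2$,
$$\dim\varphi(E_S)\le2|S|-1\le3(|S|-1),$$
while $E_S=\{0\}$ for $|S|=1$. Thus $\varphi$ has width at most 3. Since $\lceil3/q\rceil\in\{1,2,3\}$, Theorem 10 applies.

Sharpness needs proof only for $q\in\{1,2\}$. Take $n=3$ in Appendix A.2, but let $X\sim\nu_{M-1}$, and let $h$ predict label 1 with probability $\epsilon$ and label 3 otherwise. Suppose a uniform mixture of $m<3/q$ plug-in classifiers has the same diagonal and column sums as $h$. Its second column is zero. The entries $C_{11}$ and $C_{33}$, with the row and column sums, then determine the whole matrix, so it equals $C[h]$.

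Each component satisfies $\nu_{M-1}(g_s\ne3)\le2\epsilon$, so Lemma 13 applies with $a=1$ and $b=3$. Since $mq<3$, there is a cluster $i$ such that $\xi_i\le3\theta$ wherever a component predicts 1. Applying $\xi_i$ to the first column gives $\epsilon/3\le3\theta\epsilon=\epsilon/18$, a contradiction. ∎
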